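# Strong approximation of confined Langevin dynamics: logarithmic and sub-logarithmic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a trajectory of underdamped Langevin dynamics with elastic reflection can be computed from $N$ point values of the driving Wiener process. The force is bounded and Lipschitz, the friction is linear, and we measure the mean position error, truncated at one. In every bounded $C^3$ domain, no algorithm, adaptive or not, does better than a negative power of $\log N$. In a half-space the optimal error is $(\log N)^{-1+o(1)}$. In a ball of dimension at least two it is $\exp(-\Theta((\log\log N)^{2/3}))$, and an upper bound of this form holds in every bounded $C^3$ domain. The collisional Euler and splitting schemes attain these upper bounds. The exponents come from the tail of the number of collisions, for which we prove two-sided bounds.

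## 1 Introduction

For stochastic differential equations (SDEs) with additive noise and Lipschitz drift, the Euler scheme approximates individual trajectories at a polynomial rate. Multilevel Monte Carlo and the usual step-halving error checks rely on this. We show that an elastic wall destroys this property, for every method based on point values of the noise.

Let $G\subset\mathbb R^d$ be a domain with inward unit normal $\nu$, let $W$ be a standard $d$-dimensional Wiener process, and let $b(q,p)=F(q)-\gamma p$. The confined Langevin dynamics $Z=(Q,P)$ is

$$
\begin{aligned}
Q(t)&=q_0+\int_0^tP(s)\,ds,\qquad P(t)=p_0+\int_0^tb(Z(s))\,ds+\sigma W(t)+\mathcal R(t),\\
\mathcal R(t)&=-2\sum_{0<s\le t,\ Q(s)\in\partial G}\big(P(s^-)\cdot\nu(Q(s))\big)\,\nu(Q(s)).
\end{aligned}\tag{CLD}
$$

For $F=-\nabla U$ and $\sigma^2=2\gamma/\beta$ it is used to sample the Gibbs distribution restricted to $G$.

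### 1.1 Motivation and related work

**Weak approximation.** Leimkuhler, Sharma and Tretyakov [11] construct Euler-type and splitting schemes for (CLD). Under regularity assumptions they prove weak order one for the former, and they justify weak order two for a symmetric splitting in a half-space. Their analysis uses the fact that the weak errors made at collisions add up, so that an estimate of the mean total impulse suffices. We ask what happens to the pathwise errors. To our knowledge, no strong error bound for (CLD), upper or lower, has been published. For overdamped reflected diffusions in convex domains, polynomial strong rates are known [13].

**Lower bounds.** Sub-polynomial convergence of the Euler scheme was discovered in [5]. It was extended in [8] to all methods using fixed evaluation times and in [14] to adaptive methods. The coefficients in those works are designed to produce the effect. For the Cox–Ingersoll–Ross process, the best polynomial order can be arbitrarily small, depending on the parameters [6]. Here every polynomial rate fails already for a force-free particle on a half-line. From this literature we borrow the device of comparing two noise paths that an algorithm cannot distinguish.

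**Collision statistics.** Well-posedness of (CLD) is due to Bossy and Jabir [2, 3], and recent convergence rates to equilibrium are in [4]. On the half-line with $b=0$, the successive collisions are described by formulas of McKean [12] and Lachal [10]. The factor $2^{-n}$ below is implicit in these formulas. Exponential tilting of the collision speeds was used by Jacob [7] for partially elastic walls.

### 1.2 Contributions and overview

Suppose two nearby particles, driven by the same noise, hit the wall at times $\tau<\tau'$. The increment $W(\tau')-W(\tau)$ reaches the first particle after its reflection and the second before its reflection. Their momenta therefore separate by about $2\sigma\,\nu\cdot(W(\tau')-W(\tau))$, which has size $\sqrt{\tau'-\tau}$. Thus each collision takes roughly the square root of the error, and about $\log_2\log N$ collisions exhaust the information in $N$ values of $W$.

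We make this argument rigorous and estimate the probability of so many collisions. With $\chi(T)$ the number of collisions up to time $T$, the outcome is as follows.

| Domain | $\mathbb P(\chi(T)\ge n)$ | Optimal strong error |
|---|---|---|
| Half-space | $2^{-n}e^{O(\sqrt n)}$ | $(\log N)^{-1+o(1)}$ |
| Ball, $d\ge2$ | $e^{-\Theta(n^{2/3})}$ | $e^{-\Theta((\log\log N)^{2/3})}$ |

The exponent $2/3$ comes from trajectories that skim a curved wall with tangential speed $n^{1/3}$ and normal speed $n^{-1/3}$.

Section 2 collects assumptions and known facts. Section 3 describes the methods and states the theorems, which are proved in Section 4. Section 5 lists open questions.

## 2 Preliminaries

**Notation.** Positive constants $c,C$ may change from line to line. They may depend on the data of (CLD), on the fixed time $T>0$ and on the scheme. They do not depend on $N,h,n,m,L,\Lambda$. A *collision speed* is the normal component of $P$ just after a collision. We put $\omega(s)=\sqrt{s\log(e/s)}$ for $0<s\le1$. This function is increasing, and $\omega(s)\le Cs^{2/5}$.

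The following assumptions hold throughout.

**Assumption 2.1.** $G$ is a bounded domain with $C^3$ boundary, or the half-space $(0,\infty)\times\mathbb R^{d-1}$.

**Assumption 2.2.** $F$ is bounded and Lipschitz, $\gamma\ge0$, $\sigma>0$, and $(q_0,p_0)\in G\times\mathbb R^d$ is fixed.

By [2], [3, Theorem 2.1] and Girsanov's theorem, (CLD) has a pathwise unique strong solution, which is a strong Markov process. Almost surely its collision speeds are positive and its collision times do not accumulate. The same holds for a start on the wall with positive normal speed. In the proofs we rescale space and time so that $\sigma=1$ and, if $G$ is a ball, its radius is one.

### 2.1 Normal motion

Let $x(q)$ be the signed distance to $\partial G$, positive in $G$. It is $C^3$ in a *layer* $\{|x|\le r_0\}$. Extend $\nu=\nabla x$ from the layer to a field with $|\nu|\le1$ and bounded derivatives up to order two. Write $x(t)=x(Q(t))$ and $v(t)=\nu(Q(t))\cdot P(t)$. Then $\dot x=v$ in the layer, $v$ changes sign at collisions, and between collisions

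$$dv=g\,dt+\nu\cdot dW,\qquad g=\nu\cdot b+P\cdot(\nabla\nu)P,\qquad |g|\le C(1+|P|^2).\tag{2.1}$$

The process $\sqrt{1+|P|^2}$ is continuous, with drift bounded above and bounded diffusion coefficient. Together with the theorems of Lévy and Fernique, this gives, on $[0,T+1]$,

$$\mathbb P\big(\sup|P|>|p_0|+L\big)+\mathbb P\Big(\sup_{0<|t-s|\le1}\frac{|W(t)-W(s)|}{\omega(|t-s|)}>L\Big)\le Ce^{-cL^2}.\tag{2.2}$$

### 2.2 Known formulas

**McKean's law** ([12]; see also [7, §2]). Let $d=1$, $G=(0,\infty)$ and $b=0$. Denote the collision times and speeds by $\tau_k$ and $v_k$. The pairs $((\tau_{k+1}-\tau_k)/v_k^2,\ v_{k+1}/v_k)$ are independent copies of a pair $(S,Y)$ with density

$$\frac{3y}{\pi\sqrt2\,s^2}\,e^{-2(1-y+y^2)/s}\int_0^{4y/s}\frac{e^{-3u/2}}{\sqrt{\pi u}}\,du .\tag{2.3}$$

The density of $Y$ is $\frac3{2\pi}\frac{y^{3/2}}{1+y^3}$, and

$$\mathbb EY^{-1}=\tfrac12,\qquad \mathbb EY^{-2}=1,\qquad \mathbb P(S>s)\le Cs^{-1/4}.\tag{2.4}$$

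**Rice's formula** [1]. Let $X$ be a quadratic polynomial plus an integrated scalar Wiener process, and let $p_t$ be the density of $(X(t),\dot X(t))$. For measurable $\psi\ge0$,

$$\mathbb E\sum_{t>0:\,X(t)=0}\psi(t,\dot X(t))=\iint\psi(t,w)\,|w|\,p_t(0,w)\,dw\,dt.\tag{2.5}$$

**Changes of drift.** Let $\tilde{\mathbb P}$ be obtained from $\mathbb P$ by adding an adapted drift $u$ with $\int|u|^2dt\le K$ (Girsanov's theorem [9]). Hölder's inequality and the entropy inequality give, for every event $E$ and $r>1$,

$$\tilde{\mathbb P}(E)\le e^{K(r-1)/2}\,\mathbb P(E)^{1-1/r},\tag{2.6}$$

$$\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le\frac12\tilde{\mathbb E}\int|u|^2dt+\log2.\tag{2.7}$$

Inequality (2.6) also holds with the two measures exchanged.

## 3 Numerical methods and error bounds

An *algorithm* chooses times $s_1,s_2,\dots$ one after another and observes $W(s_i)$. It then stops and returns $\hat Q\in\mathbb R^d$. Each decision is a measurable function of the earlier observations and of an independent random seed. Define

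$$\varepsilon(N)=\inf\ \mathbb E\big[1\wedge|Q(T)-\hat Q|\big],$$

where the infimum is over algorithms making at most $N$ observations on average. A lower bound for $\varepsilon(N)$ is also one for every $L^r$ error with $r\ge1$.

The schemes of [11] are built from billiard motion A$_c$ over a time $s$ and the momentum updates

$$\mathrm P:\ p+sb(q,p)+\sigma\sqrt s\,\xi,\qquad \mathrm B:\ p+sF(q),\qquad \mathrm O:\ e^{-\gamma s}p+\sigma\sqrt{\tfrac{1-e^{-2\gamma s}}{2\gamma}}\,\xi ,$$

with the limiting expression if $\gamma=0$. Fix any of [PA$_c$], [A$_c$P] or the six symmetric splittings, such as [OBA$_c$BO] and [BA$_c$OA$_c$B]. A letter occurring once has $s=h$, and a letter occurring twice has $s=h/2$. We take $T/h$ to be an integer, and $\xi$ to be the normalized increment of $W$ over the corresponding step or half-step.

Let $Z^h=(Q^h,P^h)$ be the path obtained by letting time run during the A$_c$ substeps. Any convention preserving $|p|$ may be used when a billiard flight is undefined. Put

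$$\bar\varepsilon(h)=\mathbb E\Big[1\wedge\sup_{t\le T}|Q(t)-Q^h(t)|\Big].$$

Then $\varepsilon(N)\le\bar\varepsilon(h)$ for $N\ge2T/h$. The following bounds hold under Assumptions 2.1 and 2.2, for all sufficiently large integers $N,n$ and sufficiently small $h$.

**Theorem 3.1.** *If $G$ is bounded, then*
$$\varepsilon(N)\ge(\log N)^{-C},\qquad \bar\varepsilon(h)\le\exp\big(-c(\log\log(1/h))^{2/3}\big).$$

**Theorem 3.2.** *If $G$ is a ball and $d\ge2$, then*
$$\varepsilon(N)\ge\exp\big(-C(\log\log N)^{2/3}\big).$$

**Theorem 3.3.** *If $G$ is the half-space, then*
$$\varepsilon(N)\ge\frac{e^{-C\sqrt{\log\log N}}}{\log N},\qquad \bar\varepsilon(h)\le\frac{e^{C\sqrt{\log\log(1/h)}}}{\log(1/h)}.$$

These results rest on the following tail estimates.

**Theorem 3.4.**

1. *If $G$ is bounded, then $e^{-Cn}\le\mathbb P(\chi(T)\ge n)\le e^{-cn^{2/3}}$.*
2. *If $G$ is a ball and $d\ge2$, then $\mathbb P(\chi(T)\ge n)\ge e^{-Cn^{2/3}}$.*
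3. *If $G$ is the half-space, then $2^{-n}e^{-C\sqrt n}\le\mathbb P(\chi(T)\ge n)\le2^{-n}e^{C\sqrt n}$.*

**Remark 3.1.** Along $h=2^{-j}T$, the level difference $\mathbb E[1\wedge|Q^h(T)-Q^{h/2}(T)|]$ is not $O(h^\alpha)$ for any $\alpha>0$. Otherwise, since the scheme converges, summing over levels would contradict the lower bounds.

**Remark 3.2.** The lower bounds concern the noise $W$ of (CLD), and they do not exclude better couplings. On the half-line with $F(0)=0$, the unfolded process $(-1)^{\chi(t)}Z(t)$ solves a Lipschitz SDE driven by $\int(-1)^\chi dW$ (compare [2]). It can be approximated at a polynomial rate from values of that other Wiener process.

## 4 Proofs

Section 4.1 describes what one collision does to an error. Section 4.2 counts collisions. Sections 4.3 and 4.4 combine the two to obtain the upper and lower bounds.

### 4.1 Passage through one collision

Let $\Lambda$ be large and put $\theta=\Lambda^{-6}$. We call $Z$ *$\Lambda$-regular* on an interval if, on that interval,

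$$|P|\le\Lambda,\qquad x+|v|\ge1/\Lambda,\qquad |W(t)-W(s)|\le\Lambda\,\omega(|t-s|)\quad(|t-s|\le1).$$

**Lemma 4.1.** *Let $c_0=1/200$. For large $\Lambda$, uniformly over starting points with $|p_0|\le\Lambda^{c_0}$ and $x+|v|>0$:*

1. *$Z$ fails to be $\Lambda$-regular on $[\Lambda^{-c_0},T+1]$ with probability at most $\Lambda^{-c_0}$. If $x+|v|\ge\Lambda^{-c_0}$ initially, the same holds on $[0,T+1]$.*
2. *$\mathbb P(x(t)<1/\Lambda)\le\Lambda^{-c_0}$ for each $t\in[\Lambda^{-c_0},T+1]$.*

*Proof.* Put $L=\Lambda^{2c_0}$ and $s=L^{-10}$. The process $(\hat x,\hat v)=(-1)^{\chi(t)}(x,v)$ is continuous. In the layer it satisfies $d\hat x=\hat v\,dt$ and $d\hat v=\pm g\,dt+d\hat W$, where $\hat W$ is a scalar Wiener process. Let $\Omega_0$ be the event that $|P|\le L$ and that $W$ and $\hat W$ have modulus of continuity $L\omega$. By (2.2), $\mathbb P(\Omega_0^c)\le Ce^{-cL^2}$.

Let $t\ge s$. On $\Omega_0\cap\{x(t)\le r_0/2\}$ the path lies in the layer during $[t-s,t]$, and $\int_{t-s}^tg^2\le C$. Without the drift, $(\hat x,\hat v)(t)$ has a conditional density at most $Cs^{-2}$ given the past at time $t-s$. Apply (2.6) with $r=10$, switching off the drift once the path leaves the layer or $|P|$ exceeds $L$. For $\alpha\le r_0/2$ this gives

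$$\mathbb P\big(\Omega_0,\ x(t)\le\alpha,\ |v(t)|\le\alpha'\big)\le C(\alpha\alpha'L^{20})^{9/10}.\tag{4.1}$$

Taking $\alpha=1/\Lambda$ and $\alpha'=L$ proves part 2.

Now take a grid of mesh $\Delta=\Lambda^{-2/3}$ in $[s,T+1]$. Suppose that $\Omega_0$ holds and $x+|v|<1/\Lambda$ somewhere in this interval. Then at a neighbouring grid point $|v|\le CL^2\Delta^{2/5}$ and $x\le CL^2\Delta^{7/5}$. By (4.1) this has probability at most

$$C\Delta^{-1}(L^{24}\Delta^{9/5})^{9/10}\le C\Lambda^{-1/6}.$$

Finally, on $\Omega_0$ and within the layer, $x+|v|$ changes by at most $CL^2s^{2/5}=C\Lambda^{-4c_0}$ during $[0,s]$. Part 1 follows. ∎

By integrating the equation, a $\Lambda$-regular path has the following property.

- **(R1)** On a collision-free interval of length at most $2\theta$, $v$ changes by at most $1/(10\Lambda)$. In particular, collisions are more than $2\theta$ apart.

If $x(t)<\Lambda^{-8}$, then $|v(t)|\ge0.9/\Lambda$. By (R1) the path then meets the wall in less than time $\theta$, either forwards or backwards. This gives a second property.

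- **(R2)** If there is no collision in $(t-\theta,t+\theta)$, then $x(t)\ge\Lambda^{-8}$.

For a second path $Z'$ we write $\delta Z=Z'-Z$.

**Lemma 4.2.** *Let $Z$ be $\Lambda$-regular on $[s,\tau+\theta]\subset[0,T+1]$, where $\tau\ge s+\theta$ is a collision time, and let $x\ge\Lambda^{-8}$ on $[s,\tau-\theta]$. Let $Z'$ satisfy (CLD) with $W+\rho$ in place of $W$, where $\rho$ is piecewise continuous. Assume that $|\delta Z(s)|\le D\le\Lambda^{-400}$. Assume also that $|\rho|\le D$ from time $s$ until $\tau+\theta$ or the second subsequent collision of $Z'$, whichever comes first.*

*Then, for large $\Lambda$, $Z'$ has exactly one collision $\tau'$ in $[s,\tau+\theta]$. With $\underline\tau=\tau\wedge\tau'$, $\bar\tau=\tau\vee\tau'$ and $\nu=\nu(Q(\tau))$,*

$$|\delta Z|\le CD\ \text{ on }[s,\underline\tau),\qquad|\tau-\tau'|\le C\Lambda D,\qquad|\delta Q|\le C\Lambda^2D\ \text{ on }[\underline\tau,\bar\tau],\tag{4.2}$$

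$$|\delta P(\bar\tau)-a\nu|\le C\Lambda^3D,\qquad a=-2\,\nu\cdot(W(\tau')-W(\tau)).\tag{4.3}$$

*In particular, $|\delta Z|\le\Lambda^2\omega(D)$ on $[\bar\tau,\tau+\theta]$.*

*Proof.* Until one of the paths collides, Gronwall's lemma gives $|\delta Z|\le CD<\Lambda^{-8}$. Hence $Z'$ does not collide before $\tau-\theta$. Up to its second collision, $Z'$ satisfies $|P'|\le2\Lambda$ and the estimate in (R1).

Just before $\underline\tau$, both normal velocities are at most $-0.8/\Lambda$. One particle is on the wall and the other is within $CD$ of it. By (R1) the latter collides within time $C\Lambda D$. Again by (R1), both normal velocities stay positive from their collisions until $\tau+\theta$. This proves uniqueness of $\tau'$ and (4.2).

It also follows that the normals at the two collision points differ by at most $C\Lambda^2D$, and that

$$P'(\tau'^-)-P(\tau^-)=W(\tau')-W(\tau)+O(\Lambda^2D).$$

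The two reflection jumps therefore differ by $a\nu+O(\Lambda^3D)$. All other contributions to $\delta P(\bar\tau)$ are $O(\Lambda^2D)$, which gives (4.3). The last assertion follows from $|a|\le2\Lambda\omega(C\Lambda D)\le C\Lambda^{3/2}\omega(D)$. ∎

**Lemma 4.3.** *Let $\Lambda\ge e$ and $\lambda=1000\log\Lambda$. If $0<D_0\le\exp(-2^m\lambda)$ and $0<D_k\le\Lambda^2\omega(D_{k-1})$, then $D_k\le\Lambda^{-500}$ for $k\le m$.*

*Proof.* The numbers $l_k=\log(1/D_k)$ satisfy

$$l_k\ge\tfrac12l_{k-1}-\tfrac12\log(1+l_{k-1})-2\log\Lambda,$$

and the right side increases with $l_{k-1}$. Put $L_j=\lambda(2^j-(j+3)/6)\ge\lambda/2$. Then

$$\tfrac12L_j-L_{j-1}=\lambda(j+1)/12\ge\tfrac12\log(1+L_j)+2\log\Lambda.$$

By induction, $l_k\ge L_{m-k}$. ∎

### 4.2 Proof of Theorem 3.4

#### 4.2.1 Upper bound in bounded domains

We first treat a constant force.

**Lemma 4.4.** *Let $G=(0,\infty)$ and $b\equiv-f$ with $f\in\mathbb R$. Start with a collision of speed $v_0$. For $w>0$, the probability of ever having more than $m$ collisions of speed at most $w$ is at most*
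$$(w/v_0)^{1/2}\exp\big(-cm/(1+|f|w)\big),$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $v_1$ be the next collision speed, with $v_1=\infty$ if there is none. Apply (2.5) to $X(t)=v_0t-ft^2/2+\int_0^tW$, and bound the contribution of the first zero by the sum over all zeros:

$$\mathbb E\frac{v_0}{v_1}\le\int_0^\infty\frac{\sqrt3\,v_0}{\sqrt{2\pi t^3}}\exp\Big(-\frac{3(v_0-ft/2)^2}{2t}\Big)dt\le1.$$

The last inequality holds because the integrand is a first-passage density of Brownian motion with drift.

Similarly, with $a=v_0+y$, the density of $v_1$ at $y$ is at most

$$\frac{\sqrt3\,y}{\pi}\int_0^\infty t^{-2}\exp\Big(-\frac{(a-ft)^2+3(v_0-y)^2}{2t}\Big)dt\le C\,\mathbb E\,T_a^{-1/2}.$$

Here $T_a$ is the hitting time of $a$ by Brownian motion with drift $|f|$, and $\mathbb E\,T_a^{-1}=|f|/a+1/a^2$. Hence $v_1/v_0$ has density at most $C\sqrt{1+|f|v_0}$ on $(0,\infty)$.

For $R=(v_0/v_1)^{1/2}$, the two estimates give

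$$2(1-\mathbb ER)\ge\mathbb E(1-R)^2\ge\frac{2c}{1+|f|v_0}.$$

Thus $v_k^{-1/2}\exp\big(\sum_{j<k}c/(1+|f|v_j)\big)$, set to zero after the last collision, is a supermartingale. Stop it at the $(m+1)$-th collision of speed at most $w$. ∎

Now let $G$ be bounded and $L$ large. Divide time into slots $(iL^{-2},(i+1)L^{-2}]$. The process $P_\parallel=P-v\nu$ is continuous and satisfies

$$dP_\parallel=O(1+|P|^2)\,dt+dM,\qquad M=\int(\mathrm{Id}-\nu\nu^\top)\,dW.$$

Let $\zeta$ be the first time at which $|P|$ or $|\int\nu\cdot dW|$ reaches $L$, or the oscillation of $M$ within the current slot reaches $1$. Then $\mathbb P(\zeta\le T)\le Ce^{-cL^2}$. We count only collisions before $\zeta\wedge T$.

*Fast collisions.* Integrating (2.1) shows that the collision speeds sum to at most $CL^2$. (This use of $\nu(q)\cdot p$ follows [11, Lemma 4.4].) So at most $CL^3$ of them exceed $1/L$.

*Slow collisions.* Let $X_i$ count the collisions of speed at most $1/L$ in slot $i$. Let $\tau$ be a stopping time which is a collision time in that slot. For the rest of the slot, up to $\zeta$, we have $|Q-Q(\tau)|\le1/L$ and $|P_\parallel-P_\parallel(\tau)|\le C$. In the layer $(\nabla^2x)\nu=0$, so $g=\nu\cdot b+P_\parallel\cdot(\nabla^2x)P_\parallel$. Therefore

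$$|g-g(\tau)|\le CL,\qquad|g(\tau)|\le CL^2.$$

Adding the drift $(g(\tau)-g)\nu$ turns $(x,v)$ into the process of Lemma 4.4. The square of this drift integrates to at most $C$ over the slot. By (2.6) with $r=2$, the conditional probability of more than $m$ collisions of speed at most $w$, from $\tau$ to the end of the slot, is at most

$$C\,(w/v(\tau))^{1/4}\exp\big(-cm/(1+L^2w)\big).\tag{4.4}$$

Condition on the past at time $(i-1)L^{-2}$, and write $\|X\|=\inf\{a>0:\mathbb Ee^{X/a}\le2\}$ for the conditional Orlicz norm. We split $X_i$ according to speed.

- Let $w=2^jL^{-2}$ with $1\le j\le\lceil\log_2L\rceil$. Apply (4.4) at the first collision in the slot with speed in $(w/2,w]$. The number of such collisions has norm at most $C2^j$.
- For speeds at most $L^{-2}$, apply (4.4) at the first such collision to get the bound $Cv(\tau)^{-1/4}e^{-cm}$. For $m\ge L$, Lemma 4.1 with $\Lambda=e^{cm}$, started at time $(i-1)L^{-2}$, shows that $v(\tau)<e^{-cm}$ has probability at most $e^{-c_0cm}$. So this number has norm at most $CL$.

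By the triangle inequality, $\|X_i\|\le CL$ for $i\ge1$. Also $X_0=0$ for large $L$. Successive conditioning, separately over even and odd $i$, followed by the Cauchy–Schwarz inequality, gives

$$\mathbb E\exp\Big(c\sum_iX_i/L\Big)\le2^{CL^2}.$$

Hence $\mathbb P(\chi(T)\ge CL^3)\le Ce^{-cL^2}$. This is the upper bound in part 1.

#### 4.2.2 Lower bounds in bounded domains

Fix a small $t_0\le\min(1,T/3)$. Its choice is specified in Section 4.4 and depends only on the data. Put $t_1=T-t_0$ and $I=[t_1,T]$.

Let $\mathcal A_n$ be the event that there are at least $n$ collisions in $I$, and that the normals at any two consecutive ones have scalar product at least $1/2$. We bound its probability by changing the drift.

**Lemma 4.5.** *Start the dynamics at a time no later than $T-t_0/2$. Replace $b$ by $\tilde b$ up to a stopping time $\zeta\le T$, with $\tilde b-b$ bounded, and call the new law $\tilde{\mathbb P}$. Suppose that*
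$$\tilde{\mathbb P}(\zeta=T)\ge3/4,\qquad \tilde{\mathbb E}\int^\zeta|\tilde b-b|^2dt\le\mathcal H.$$
*Suppose also that a scalar process $u$ has $\tilde{\mathbb E}\int^\zeta u^2dt\le C_1/\kappa$ and satisfies, between collisions in $[T-t_0/2,\zeta]$,*
$$du=-(f_t+\kappa u)\,dt+dM,\qquad f_t\ge f,$$
*where $M$ is a continuous $\tilde{\mathbb P}$-martingale with $d\langle M\rangle\le dt$.*

*There are $K,c>0$, depending only on $C_1$ and $t_0$, such that for large $\kappa$ and $f\ge K\sqrt\kappa$,*
$$\mathbb P\big(\zeta=T,\ \text{at least }cf\sqrt\kappa\text{ collisions in }I\big)\ge e^{-\mathcal H}/4.$$

*Proof.* Put $\Delta=K/(f\sqrt\kappa)$. If $(t,t+\Delta]\subset[T-t_0/2,\zeta]$ contains no collision, then

$$f\Delta\le|u(t)|+|u(t+\Delta)|+\kappa\int_t^{t+\Delta}|u|+|M(t+\Delta)-M(t)|.$$

Integrate over $t$ and take expectations. The set of such $t$ has expected measure at most

$$C\,\frac{\kappa^{-1/2}+\Delta\sqrt\kappa+\sqrt\Delta}{f\Delta}\le\frac{3C}K.$$

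For large $K$, with $\tilde{\mathbb P}$-probability at least $1/2$, we have $\zeta=T$ and this measure is at most $t_0/8$. On that event there are at least $t_0/(4\Delta)$ collisions. Apply (2.7). ∎

**Lemma 4.6.** *For large $n$, $\mathbb P(\mathcal A_n)\ge e^{-Cn}$ if $G$ is bounded, and $\mathbb P(\mathcal A_n)\ge e^{-Cn^{2/3}}$ if $G$ is a ball with $d\ge2$.*

*Proof.* Before its first collision, $Z$ depends continuously on $W$, and every smooth position path with the given initial data arises from some smooth input. Hence the first collision $\tau$ has positive probability of lying in any prescribed open time interval, with state near any prescribed transversal one. We restart the process at $\tau$, with $|P(\tau)|\le C$. Below, $\tilde W$ is the Wiener process under $\tilde{\mathbb P}$.

*General domain.* Take $\tau\in(t_1,t_1+t_0/2)$, and let

$$\tilde b=-2f\nu-\kappa P,\qquad\kappa=n,\qquad f=K'\sqrt n.$$

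The process $H=|P|^2/2+2fx$ is continuous. Let $\zeta$ be the first time at which $H=K_1$, or $\int_\tau^t|P|=r_1$, or $t=T$. Here $r_1<r_0$ is so small that normals at boundary points within distance $r_1$ of each other have scalar product at least $1/2$. Up to $\zeta$,

$$dH=(d/2-\kappa|P|^2)\,dt+P\cdot d\tilde W,\qquad\text{so}\qquad\tilde{\mathbb E}H(\zeta)+\kappa\,\tilde{\mathbb E}\int_\tau^\zeta|P|^2dt\le C,$$

with $C$ independent of $K'$. Thus $\tilde{\mathbb P}(\zeta=T)\ge3/4$ for large $K_1$ and $n$. By (2.1), Lemma 4.5 applies with $u=v$ and $\mathcal H\le C(f^2+\kappa)$. Taking $K'$ large proves the first bound.

*Unit ball.* Put

$$y=Q\cdot P,\qquad z=1-|Q|^2,\qquad\Gamma=Q\wedge P,\qquad\mathcal E=|P|^2-|\Gamma|^2=z|P|^2+y^2.$$

The processes $\Gamma$, $\mathcal E$ and $zy$ are continuous at collisions. Take $\tau\in(t_1-t_0,\,t_1-t_0/2)$ with $|\Gamma(\tau)|\ge1$. For large $L$ set

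$$\ell(t)=1+L(t-\tau),\qquad\alpha=L/\ell,\qquad\kappa=L^2,\qquad\tilde b=\alpha P-(\kappa+\alpha)\,yQ/|Q|^2.$$

With $M=\int_\tau^tQ\cdot d\tilde W$, Itô's formula gives

$$d(\Gamma/\ell)=\ell^{-1}Q\wedge d\tilde W,\qquad dz=-2y\,dt,\qquad dy=(|P|^2-\kappa y)\,dt+dM,\tag{4.5}$$

the last equation holding between collisions. Up to martingale terms,

$$d\mathcal E\le(2\alpha\mathcal E-2\kappa y^2+d)\,dt,\qquad d(zy-\kappa z^2/4)=(\mathcal E-3y^2)\,dt.$$

Consider the Lyapunov function

$$V=\mathcal E-\tfrac\kappa3\big(zy-\kappa z^2/4\big)\ge\max\big(\tfrac23\mathcal E,\ \tfrac1{18}\kappa^2z^2\big).$$

We have $V(\tau)\le C$. For $L\ge24$, the drift of $V$ is at most $d-\kappa\mathcal E/4$.

Let $\zeta$ be the first time at which $V=K_1$, or $|M|=K_1$, or $|\Gamma/\ell-\Gamma(\tau)|=1/2$, or $t=T$. Up to $\zeta$ we have $|Q|^2\ge1/2$ and $\ell/2\le|P|\le C\ell$. Moreover,

$$\tilde{\mathbb E}V(\zeta)+\tfrac\kappa4\,\tilde{\mathbb E}\int_\tau^\zeta\mathcal E\,dt\le C,\qquad\int_\tau^T\ell^{-2}dt\le1/L.$$

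Hence $\tilde{\mathbb P}(\zeta=T)\ge3/4$ for large $K_1$ and $L$. Lemma 4.5 applies with $u=-y$, $f=cL^2$ and

$$\mathcal H\le C\Big(L^2+\kappa^2\,\tilde{\mathbb E}\int_\tau^\zeta y^2dt\Big)\le CL^2.$$

So with probability at least $e^{-CL^2}$ we have $\zeta=T$ and at least $cL^3$ collisions in $I$.

It remains to check the normals. Between consecutive collisions, $\int y\,dt=0$ by (4.5). On $\{\zeta=T\}$, (4.5) then gives $\int|P|^2dt\le C$ over each flight. In $I$ we have $|P|\ge cL$, so each flight there has length at most $C/L$. Take $L=Cn^{1/3}$. ∎

This proves parts 1 and 2 of Theorem 3.4.

#### 4.2.3 The half-space

Let $\mathbb P^0$ be the law with $b=0$. When $F=0$, the normal component is autonomous. Its law on $[0,t]$ has the following density with respect to $\mathbb P^0$:

$$\exp\Big(-\frac\gamma2\big(v(t)^2-v(0)^2-t\big)-\frac{\gamma^2}2\int_0^tv^2ds\Big).\tag{4.6}$$

The bounded force is then restored by (2.6) with $r=1+\sqrt m$. For the estimates below, this costs a factor $e^{\pm C\sqrt m}$.

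**Lemma 4.7.** *In the half-space, $\mathbb P(\chi(T)\ge m)\le C2^{-m}e^{C\sqrt m}$ for all $m\ge0$. For a start on the wall with normal speed $v_0\le2$, the bound holds with an extra factor $1/v_0$, uniformly in the tangential components.*

*Proof.* For a start on the wall, (2.4) gives $\mathbb E^0[1/v_m]=2^{-m}/v_0$. For the interior start,

$$\mathbb E^0[1/v_m;\ \tau_1\le T]=2^{1-m}\,\mathbb E^0[1/v_1;\ \tau_1\le T].$$

By (2.5), the last expectation is at most the integral over $[0,T]$ of the density of the free position at zero. This integral is finite because the start is interior.

If $\tau_m\le T$, then either $v_m\le C\sqrt m$ or $\sup_{[0,T]}|v|>C\sqrt m$. The second event has probability at most $2^{-m}$ for large $C$, and Markov's inequality bounds the first. Since (4.6) is bounded above, the claims follow. ∎

For any domain, let $\mathcal G_m(\Lambda)$ be the event that:

- $Z$ is $\Lambda$-regular on $I$, and $x(t_1),x(T)\ge1/\Lambda$;
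- there are exactly $m$ collisions in $I$;
- the normals at consecutive ones have scalar product at least $1/2$.

This event increases with $\Lambda$.

**Lemma 4.8.** *In the half-space, for large $m$ there is an event $E\subset\mathcal G_m(e^{C\sqrt m})$ with $\mathbb P(E)\ge2^{-m}e^{-C\sqrt m}$, on which all collision speeds in $I$ are at most $2$.*

*Proof.* Put $\eta=e^{-K\sqrt m}$, with $K$ a large constant, and $\Lambda=\eta^{-6/c_0}$. Number the collisions from time $t_1$. We construct an event for the normal component under $\mathbb P^0$ in three stages.

*The first two collisions.* With positive probability, $x(t_1)\ge c$, $\tau_1\le t_1+t_0/4$ and $v_1\in[1,2]$. By (2.3), with conditional probability at least $c\eta^5$ we also have $\tau_2\le t_1+t_0/2$ and $v_2\in[\eta^2,2\eta^2]$. Discard the paths on which $x+|v|<1/\Lambda$ or $|v|>Cm^{1/4}$ before $\tau_2$. By Lemma 4.1 and (2.2), this loses at most $2\eta^6$.

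*The next $m-2$ flights.* Tilt the law of each flight by $2v_k/v_{k+1}$, which has mean one by (2.4). Under the tilted law, $\log v_k$ is a random walk whose steps have the symmetric density $3/(2\pi\cosh(3u/2))$. By Kolmogorov's inequality, for large $K$ all ratios $v_k/v_2$ with $2\le k\le m$ lie in $[\eta,1/\eta]$ with probability at least $3/4$. The speeds then lie in $[\eta^3,2\eta]$.

Call a flight bad if it lasts longer than $\eta$, or if $|v|>1$ or $x+|v|<1/\Lambda$ somewhere along it. From a speed in $[\eta^3,2\eta]$, a flight is bad with $\mathbb P^0$-probability at most $C\eta^{1/4}$. This follows from (2.4), the maximal inequality and Lemma 4.1. By Cauchy–Schwarz and (2.4), its tilted probability is at most $C\eta^{1/8}$.

So with tilted probability at least $1/2$, all ratios are in range and no flight is bad. Under $\mathbb P^0$ this event has conditional probability at least $2^{-m}\eta$. These flights take total time at most $m\eta\le t_0/4$.

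*The final flight.* After $\tau_m$, the Brownian motion $v$ stays in $[v_m/2,1]$ for time $t_0$ with probability at least $cv_m\ge c\eta^3$. Then there is no further collision in $I$, and $x(T)\ge1/\Lambda$.

The resulting event has $\mathbb P^0$-probability at least $c\eta^92^{-m}$. On it, (4.6) with $t=T$ is at least $e^{-C\sqrt m}$. Hence its $\mathbb P$-probability is at least $2^{-m}e^{-C\sqrt m}$. By (2.2), imposing the two remaining regularity conditions loses only $Ce^{-c\Lambda^2}$. ∎

Lemmas 4.7 and 4.8 complete the proof of Theorem 3.4.

### 4.3 Proof of the upper bounds in Theorems 3.1 and 3.3

Run the scheme up to time $T+1$. The path $Z^h$ satisfies (CLD) with $W+\rho$ in place of $W$. Here $\rho(t)$ is the sum of all momentum updates up to time $t$, minus $W(t)+\int_0^tb(Z^h)$.

Let $K_h$ be one plus the largest modulus of all momenta and Gaussian variables used. Reflections preserve $|p|$, so the usual recursion bounds all moments of the momenta uniformly in $h$, as in [11, Lemma 4.1]. Hence $\mathbb P(K_h>h^{-1/12})\le Ch$.

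Expanding the updates shows that a complete step changes $\rho$ by $O(K_hh^{3/2})$ if it contains no collision, and by $O(K_hh)$ otherwise. Let $\chi^h$ count the collisions of the scheme. If $Z$ is $\Lambda$-regular on $[0,T+1]$, then

$$|\rho(t)|\le CK_h\big(\sqrt h+h\chi^h(t)\big)+\Lambda\omega(h).\tag{4.7}$$

Take $\Lambda=(\log(1/h))^{2/c_0}$ and $\lambda=1000\log\Lambda$. Let $m$ be the largest integer with $2^m\lambda\le\frac13\log(1/h)$, so that

$$m=\log_2\log(1/h)-\log_2\log\log(1/h)+O(1).$$

Put $D_0=h^{1/3}$ and $D_k=\Lambda^2\omega(D_{k-1})$. By Lemma 4.3, $D_0\le\dots\le D_m\le\Lambda^{-500}$.

Suppose that $Z$ is $\Lambda$-regular on $[0,T+1]$, that $K_h\le h^{-1/12}$, and that $\chi(T+1)\le m$. By (4.7), $|\rho|\le D_0$ up to the $(m+1)$-th collision of the scheme.

Apply Lemma 4.2 successively at the collisions $\tau_k\le T+\theta$ of $Z$, with $D=D_{k-1}$ and $s=\tau_{k-1}+\theta$ (or $s=0$ for $k=1$). Its hypotheses hold by (R1), (R2) and induction. After the last of these collisions, use (R2) and Gronwall's lemma. We obtain $\sup_{t\le T}|Q-Q^h|\le C\Lambda^{-498}$. With Lemma 4.1 this gives

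$$\bar\varepsilon(h)\le\mathbb P\big(\chi(T+1)>m\big)+C(\log(1/h))^{-2}.$$

Theorem 3.4, with $T+1$ in place of $T$, yields both upper bounds. ∎

### 4.4 Proof of the lower bounds in Theorems 3.1–3.3

#### 4.4.1 A perturbation that the algorithm misses

Let $\Lambda$ be large, $N\ge\Lambda^6$ and $2^m\ge\log N$. Put $a_0=\exp(-2^m\lambda)$, with $\lambda=1000\log\Lambda$.

Fix an algorithm with at most $N$ observations on average, and let $\varepsilon$ be its error. Divide $[t_1,t_1+1/N]$ into $N^2$ equal cells. For some cell, the probability of an observation in its interior is at most $1/N$. Let $\varphi$ be the tent function on that cell with $\int\varphi=a_0$. Then $\|\dot\varphi\|_{L^2}=4a_0N^{9/2}\le1/N$.

For a coordinate vector $\mathbf e_i$, let $Z'$ be the solution driven by $W+\varphi\mathbf e_i$. By the Cameron–Martin theorem and Pinsker's inequality, the laws of the two inputs are within $1/N$ in total variation. With the same seed, the algorithm returns the same output on both inputs unless it makes an observation in the cell. Hence

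$$\mathbb E\big[1\wedge|\delta Q(T)|\big]\le2\varepsilon+2/N.\tag{4.8}$$

We record two consequences of the equations between collisions. First, before either path collides after $t_1$, we have $\delta P+\gamma\,\delta Q=\varphi\mathbf e_i+\int(F(Q')-F(Q))$. From the end of the cell until that collision, therefore,

$$|\delta Z|\le Ca_0,\qquad|\delta Q-a_0\mathbf e_i|\le Ct_0a_0.\tag{4.9}$$

Second, on any later interval $(s,t]\subset I$ in which neither path collides,

$$|\delta Z(t)|\le C|\delta Z(s)|,\qquad|\delta Q(t)-\delta Q(s)-(t-s)\delta P(s)|\le C(t-s)^2|\delta Z(s)|.\tag{4.10}$$

These constants depend only on $\gamma$ and the Lipschitz constant of $F$. We choose $t_0$ so that $Ct_0\le1/(16\sqrt d)$ for both.

#### 4.4.2 Growth of the perturbation

Let $\tau_k$ and $\tau_k'$ be the $k$-th collisions of $Z$ and $Z'$ after $t_1$, with $\tau_0=t_1$. Let $\underline\tau_k$ and $\bar\tau_k$ be their minimum and maximum, and put $\nu_k=\nu(Q(\tau_k))$.

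At the stopping time $\underline\tau_k$, let $\nu_k^*$ be the normal at the colliding particle, and let $s_k$ be the value of $x/|v|$ for the other particle. Thus $s_k$ predicts the delay between the two collisions. Define $\mathcal B_k^i$ as the event that

$$\tau_{k-1}\le\underline\tau_k\le T,\qquad0<s_k<\tau_{k+1}-\underline\tau_k,\qquad\big|\nu_k^*\cdot\big(W(\underline\tau_k+s_k)-W(\underline\tau_k)\big)\big|\le\Lambda^{-14}\sqrt{s_k}.$$

This event is determined by time $\tau_{k+1}$. Since $s_k$ and $\nu_k^*$ are known at time $\underline\tau_k$, the strong Markov property of $W$ gives

$$\mathbb P(\mathcal B_k^i)\le\Lambda^{-14}\,\mathbb P(\tau_{k-1}\le T).\tag{4.11}$$

**Lemma 4.9.** *Suppose that $\mathcal G_m(\Lambda)$ occurs, that $|\mathbf e_i\cdot\nu_1|\ge d^{-1/2}$, and that none of $\mathcal B_1^i,\dots,\mathcal B_m^i$ occurs. Then $|\delta Q(T)|\ge\Lambda^{-1045}$.*

*Proof.* Put $a_k=-2\nu_k\cdot(W(\tau_k')-W(\tau_k))$. We show by induction on $k\le m$ that, with $A=|a_{k-1}|$, we have $A\le\Lambda^{-500}$, Lemma 4.2 applies at $\tau_k$ with $D=CA$, and

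$$|\nu_k\cdot\delta Q(\underline\tau_k)|\ge\Lambda^{-7}A.\tag{4.12}$$

The distance hypothesis of Lemma 4.2 always follows from (R2) and $x(t_1)\ge1/\Lambda$. For $k=1$, the remaining claims follow from (4.9).

*The delay.* Assume the claims for $k$. At time $\underline\tau_k$, the lagging particle is at distance

$$|\nu_k\cdot\delta Q(\underline\tau_k)|+O(\Lambda^2A^2)\in[\Lambda^{-8}A,\ CA]$$

from the wall. Its normal speed lies in $[1/(2\Lambda),2\Lambda]$. Hence $\Lambda^{-10}A\le s_k\le C\Lambda A<\theta$, and the first two conditions defining $\mathcal B_k^i$ hold. The third must therefore fail.

The true delay $\Delta=\bar\tau_k-\underline\tau_k$ is at most $C\Lambda A$. During it, the normal speed varies by at most $C\Lambda^2\Delta^{2/5}$. Therefore

$$|\Delta-s_k|\le C\Lambda^3\Delta^{7/5}\le\Lambda^5A^{7/5}.$$

*The jump.* Replacing $s_k$ by $\Delta$ and $\nu_k^*$ by $\nu_k$ changes the increment in $\mathcal B_k^i$ by at most $\Lambda^4A^{14/25}\le\Lambda^{-26}A^{1/2}$. Together with the modulus of continuity of $W$, this gives

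$$\Lambda^{-19}|a_{k-1}|^{1/2}\le|a_k|\le\Lambda^2\omega(|a_{k-1}|).\tag{4.13}$$

By Lemma 4.3, $|a_k|\le\Lambda^{-500}$. By (4.2), (4.3) and (4.13),

$$|\delta Q(\bar\tau_k)|+|\delta P(\bar\tau_k)-a_k\nu_k|\le C\Lambda^3A\le\Lambda^{-200}|a_k|.$$

*The next flight.* In particular $|\delta Z(\bar\tau_k)|\le2|a_k|$. Until the next collision, (4.10) gives $|\delta Z|\le C|a_k|$, with $C$ independent of $k$. For $t\ge\bar\tau_k+\theta$ it also gives

$$\delta Q(t)=(t-\bar\tau_k)\,a_k\,(\nu_k+r(t)),\qquad|r(t)|\le1/4.\tag{4.14}$$

If $k<m$, Lemma 4.2 therefore applies at $\tau_{k+1}$. By (R1) and (4.2), $\underline\tau_{k+1}\ge\bar\tau_k+\theta$. Since $\nu_k\cdot\nu_{k+1}\ge1/2$, (4.14) gives (4.12) for $k+1$. This completes the induction.

Iterating (4.13) gives $|a_m|\ge\Lambda^{-38}a_0^{2^{-m}}=\Lambda^{-1038}$. Since $x(T)\ge1/\Lambda$, we have $\tau_m\le T-\Lambda^{-2}$. With (R2), it also gives $x\ge\Lambda^{-8}$ on $[\tau_m+\theta,T]$. So neither path collides again, and (4.14) at $t=T$ proves the lemma. ∎

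#### 4.4.3 Completion of the proofs

For every path, some coordinate vector satisfies $|\mathbf e_i\cdot\nu_1|\ge d^{-1/2}$. Average (4.8) over $i$ and use Lemma 4.9. For any event $E\subset\mathcal G_m(\Lambda)$ we obtain

$$2\varepsilon+\frac2N\ \ge\ \frac{\Lambda^{-1045}}d\Big(\mathbb P(E)-\sum_{i\le d}\sum_{k\le m}\mathbb P(E\cap\mathcal B_k^i)\Big).\tag{4.15}$$

Put $n=\lceil\log_2\log N\rceil$. Each choice of $\Lambda$ below is at most $(\log N)^C$. So $N\ge\Lambda^6$ holds, and the term $2/N$ is negligible.

**Proof of the lower bounds in Theorems 3.1 and 3.2.** By Lemma 4.6, $\mathbb P(\mathcal A_n)\ge e^{-y}$, where $y=Cn$ in general and $y=Cn^{2/3}$ in a ball. Take $\Lambda=e^{2y/c_0}$. By Lemma 4.1,

$$\mathbb P\Big(\bigcup_{m\ge n}\mathcal G_m(\Lambda)\Big)\ge e^{-y}-3e^{-2y}\ge1/\Lambda.$$

By (R1), $\mathcal G_m(\Lambda)$ is empty for $m>\Lambda^6$. Hence some $m\in[n,\Lambda^6]$ has $\mathbb P(\mathcal G_m(\Lambda))\ge\Lambda^{-7}$.

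Take $E=\mathcal G_m(\Lambda)$. By (4.11), the double sum in (4.15) is at most $d\Lambda^{-8}$. Thus $\varepsilon\ge e^{-Cy}$, which gives both claims. ∎

**Proof of the lower bound in Theorem 3.3.** Take $m=n$, the event $E$ of Lemma 4.8, and $\Lambda=e^{K\sqrt m}$ with $K$ large.

Let $k<m$. On $E$, the speed at $\tau_{k+1}$ lies in $[1/\Lambda,2]$, and $m-k-1$ further collisions follow before $T$. Use (4.11), the strong Markov property at $\tau_{k+1}$, and both parts of Lemma 4.7:

$$\mathbb P(E\cap\mathcal B_k^i)\le\Lambda^{-14}\,2^{-k}e^{C\sqrt m}\cdot\Lambda\,2^{k-m}e^{C\sqrt m}=\Lambda^{-13}\,2^{-m}e^{2C\sqrt m}.$$

For $k=m$ the same bound follows directly from (4.11) and Lemma 4.7.

The constants here and in Lemma 4.8 do not depend on $K$. For large $K$, the double sum in (4.15) is therefore at most $\mathbb P(E)/2$. Hence $\varepsilon\ge2^{-m}e^{-C\sqrt m}$, as claimed. ∎

## 5 Conclusions

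Under Assumptions 2.1 and 2.2, no algorithm using point values of the driving noise approximates confined Langevin dynamics strongly at a polynomial rate. In a half-space and in a ball of dimension at least two, the schemes of [11] are optimal to the precision stated in Theorems 3.1–3.3. The results are asymptotic and do not concern the weak accuracy of these schemes.

Several questions remain open. We have not determined the exact correction to $1/\log N$ in the half-space, or the constant in the exponent for the ball. Algorithms that also observe time integrals of $W$ are outside our model. For multilevel Monte Carlo, it would be useful to know whether reflecting the noise together with the momentum, as in Remark 3.2, restores a polynomial rate in curved domains.
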